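# Termination of the Relaxed Falk–Soland Algorithm for Separable Concave Programs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed algorithm of Falk and Soland minimizes a separable concave function over a polytope by secant bounds, branching at the solution of the relaxation on a variable of largest gap. It was claimed in 1969 to be finite, and Shectman and Sahinidis later recorded its finiteness as an open question. We show that, in exact arithmetic with zero tolerance, its termination is undecidable. This holds for maximizing the squared Euclidean norm over the intersection of a fixed rational polytope in $\mathbb R^{13}$ with a given rational box. In a larger fixed dimension, it remains true when feasibility-based and optimality-based bound tightening are added. We also give a piecewise linear program in three variables on which the algorithm runs forever, even after any sufficiently small linear perturbation of the cost. In the other direction, for Lipschitz costs and without bound tightening, the algorithm is finite when at most two variables are nonlinear, and for almost every linear perturbation of a differentiable cost.

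**Key words:** Global optimization, concave programming, branch-and-bound, ω-subdivision, domain reduction, undecidability.

## 1. Introduction

We consider the separable concave program

$$\text{(SCP):}\qquad f^\star=\min\Big\{f(x)=\sum_{j=1}^n f_j(x_j)\ :\ x\in D\cap C\Big\}.$$

Here $D\subset\mathbb R^n$ is a polyhedron, $C$ is a bounded box with nonempty interior, and $D\cap C\ne\emptyset$. Each $f_j$ is finite and concave on all of $\mathbb R$, hence Lipschitz on bounded intervals.

The prototype of spatial branch-and-bound for SCP is the relaxed algorithm of Falk and Soland [4], abbreviated FSR. On each box it replaces every $f_j$ by its secant and solves the resulting linear program (LP). It then splits the box through the LP solution, in a coordinate where the secant errs most. The method converges, and since SCP has an optimal vertex, one expects it to stop after finitely many steps.

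As Shectman and Sahinidis recount [17, Section 4], Falk and Soland claimed that it does, Horst and Tuy [7, p. 362] questioned the claim, and the matter was left open. Finite methods have instead been designed by changing the algorithm, for example by weakening its bounds [18] or by inserting bisections [17]. See also [1, 12].

We answer the question negatively, and show that no algorithm can recognize the instances on which FSR is finite. The contributions are as follows.

1. **Undecidability (Theorem 4).** FSR can simulate any two-counter machine on a rational program with 13 variables and a unique global minimizer. It stops if and only if the machine does. The objective can be $-\|x\|^2$, or a sum of two-piece linear functions. For any fixed $\theta\in(0,1]$, one instance serves for all rules that select a variable whose gap is at least $\theta$ times the largest.
2. **Domain reduction (Theorem 5).** In a larger fixed dimension, termination remains undecidable when the bound-tightening devices of branch-and-reduce [16, 17] are added, even if the optimal value is supplied at the start.
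3. **The boundary of finiteness (Theorems 1–3).** Without domain reduction, FSR is finite if at most two variables are nonlinear. It is also finite for almost every linear perturbation of a differentiable objective. One explicit example in three variables shows that "two" cannot be raised and "differentiable" cannot be dropped.

All results concern exact arithmetic and zero optimality tolerance.

Section 2 states the algorithm. Section 3 contains the finiteness results and the small counterexample. Section 4 proves undecidability, and Section 5 extends it to domain reduction. Section 6 relates the results and the proof techniques to earlier work.

## 2. Algorithm

### 2.1. Outline of the Algorithm

We describe a family of procedures that contains FSR. The operations in italics are defined below.

ALGORITHM 1.

**Initialization.** Set $U\leftarrow+\infty$, *bound* $C$, and set $\mathcal S\leftarrow\{C\}$.

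**Step 1.** Optionally, *reduce* boxes of $\mathcal S$ finitely many times, and *bound* the reduced boxes again.

**Step 2.** Delete from $\mathcal S$ every box $B$ with $\beta(B)\ge U$. If $\mathcal S=\emptyset$, **terminate**.

**Step 3.** Remove from $\mathcal S$ a box of least $\beta$ and *branch* on it. *Bound* its two children, add them to $\mathcal S$, and go to Step 1.

A heuristic may at any time lower $U$ to the value of a feasible point. Thus $U\ge f^\star$ throughout. A *run* is an execution with any admissible sequence of choices.

### 2.2. Bounding

For a box $B=\prod_j[l_j,u_j]$, let $g_j^B$ be the secant of $f_j$ over $[l_j,u_j]$, taken to be constant if $l_j=u_j$. Put $g^B(x)=\sum_jg_j^B(x_j)$. Then $g^B\le f$ on $B$.

OPERATION 1. BOUNDING.

> If $D\cap B=\emptyset$, set $\beta(B)=+\infty$. Otherwise find a vertex $\omega$ of $D\cap B$ that minimizes $g^B$. Set $\beta(B)=g^B(\omega)$ and $U\leftarrow\min\{U,f(\omega)\}$.

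The *gap* of variable $j$ is $\gamma_j=f_j(\omega_j)-g_j^B(\omega_j)$. The gaps sum to $f(\omega)-\beta(B)$, which is positive for every box that survives Step 2.

### 2.3. Branching

Fix $\theta\in(0,1]$.

OPERATION 2. ω-PARTITIONING.

> Choose any $j$ with $\gamma_j\ge\theta\max_i\gamma_i$. Form two children by replacing $[l_j,u_j]$ with $[l_j,\omega_j]$ and with $[\omega_j,u_j]$.

Since $\gamma_j>0$, we have $l_j<\omega_j<u_j$. Hence, along a nested sequence of boxes, a given variable is split at a given value at most once.

### 2.4. Domain Reduction

OPERATION 3. REDUCTION.

> Replace $B$ by a sub-box, possibly empty, that contains at least one of the sets
> $$X_1(B)=\{x\in D\cap B: g^B(x)\le U\},\qquad X_2(B)=\{x\in B: f^\star\le f(x)\le U\}.$$

Both sets contain every global minimizer in $B$. Constraint propagation, marginals-based tightening, probing, and the solution of $2n$ LPs under an objective cutoff all preserve $X_1(B)$. These include Techniques 2, 4, 6 and 8 of [17]. Tightening a box by Technique 7 of [17], which propagates bounds on the optimal value through $f$, preserves $X_2(B)$.

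FSR is Algorithm 1 with $\theta=1$ and no reduction.

## 3. Convergence and Finiteness

By König's lemma, an infinite run contains an *infinite path*. This is a sequence of branched boxes $B^0,B^1,\dots$, starting at the root, in which $B^{q+1}$ is a child of $B^q$, possibly reduced. We write $\omega^q$ for the LP solution at which $B^q$ is split. The first lemma is the classical convergence argument [4, 7], adapted to Algorithm 1.

LEMMA 1. *On an infinite path, every accumulation point of $(\omega^q)$ is a global minimizer and belongs to every $B^q$.*

*Proof.* A branched box has $\beta\le f^\star$. If $U=f^\star$, this follows from Step 2. If $U>f^\star$, some listed box contains a global minimizer, and it follows from the selection in Step 3.

Let $\Gamma$ be a common Lipschitz constant of the $f_j$ on the sides of $C$. The gap of the branching variable is at most $2\Gamma$ times the distance from $\omega_j^q$ to the nearer end of its interval. That distance is at most the decrease in total side length from $B^q$ to $B^{q+1}$, which tends to zero. By Operation 2, all gaps tend to zero, so $\limsup f(\omega^q)\le f^\star$. The lemma follows because $f$ is continuous and the sets $D\cap B^q$ are closed and nested. □

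### 3.1. Two Cases of Finiteness

In this subsection, $\sigma^q$ denotes the gradient of $g^{B^q}$.

THEOREM 1. *If at most two of the $f_j$ are not affine, every run of Algorithm 1 without reduction is finite.*

*Proof.* Suppose there is an infinite path. Let $\mathcal J$ be the set of nonlinear variables. Only these are ever split. Let $I_j=\bigcap_q[l_j^q,u_j^q]$.

We claim that, for large $q$, no $\omega^q_j$ with $j\in\mathcal J$ is interior to $I_j$. This is clear for the branching variable. If it fails for the other one, both nonlinear coordinates of $\omega^q$ are interior to their current intervals. Then $D\cap B^q$ and $D\cap C$ agree near $\omega^q$, so $\omega^q$ is a vertex of $D\cap C$. There are finitely many vertices, and each serves as a branching point at most twice. This proves the claim.

Pass to a subsequence on which $\omega^q\to\bar x$ and each coordinate of $d^q=\omega^q-\bar x$ has constant sign. After reflecting variables, assume $d^q\ge0$. Put $J=\{j\in\mathcal J:d^q_j>0\}$, and let $\sigma_j$ be the right derivative of $f_j$ at $\bar x_j$.

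For $j\in J$, the claim gives $\bar x_j=\max I_j$, so $u_j^q\downarrow\bar x_j$. By concavity, $\sigma_j^q$ is at least the secant slope over $[\bar x_j,u_j^q]$. Therefore $\sigma_j^q\ge\sigma_j-o(1)$.

Let $J'$ consist of those $j\in J$ for which $f_j$ is affine on no right neighborhood of $\bar x_j$. For $j\in J\setminus J'$ and large $q$, we have $\sigma_j^q\ge\sigma_j$, with equality only if $f_j$ is affine on $[l_j^q,u_j^q]$.

Consider the polyhedral cone of directions $d\ge0$ that are feasible for $D\cap C$ at $\bar x$ and vanish on $\mathcal J\setminus J$. It contains every $d^q$. For $d$ in this cone and small $t>0$, Lemma 1 and concavity give

$$0\le f(\bar x+td)-f(\bar x)\le t\,\sigma\cdot d .$$

The second inequality is strict if $d_j>0$ for some $j\in J'$. Applying this to finitely many generators of the cone, we obtain $\kappa>0$ such that $\sigma\cdot d\ge\kappa\sum_{j\in J'}d_j$ on the cone. Since $\bar x\in D\cap B^q$, optimality of $\omega^q$ yields

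$$0\ \ge\ \sigma^q\cdot d^q\ \ge\ (\kappa-o(1))\sum_{j\in J'}d_j^q+\sum_{j\in J\setminus J'}(\sigma_j^q-\sigma_j)\,d_j^q .$$

Hence $J'=\emptyset$, and for large $q$ every $f_j$ with $j\in J$ is affine on its current interval. The branching variable $j$ then lies in $\mathcal J\setminus J$ and is split at $\bar x_j$. This can happen at most twice, a contradiction. □

THEOREM 2. *Suppose each $f_j$ is differentiable at the $j$th coordinate of every vertex of $D\cap C$. Then, for all $\alpha\in\mathbb R^n$ outside a countable union of hyperplanes, every run of Algorithm 1 without reduction on the objective $f(x)+\alpha\cdot x$ is finite.*

*Proof.* Let $\mathbb F$ be the countable field generated by the coefficients that describe $D$ and $C$. For every $\alpha$, all boxes and LP solutions have coordinates in $\mathbb F$. Let $\Sigma$ be the countable set of vectors whose $j$th entry is a secant slope of $f_j$ between two points of $\mathbb F$, or a derivative of $f_j$ at a point of $\mathbb F$.

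Exclude $\alpha$ if two distinct vertices of $D\cap C$ have equal objective value, or if $(\sigma+\alpha)\cdot d=0$ for some $\sigma\in\Sigma$ and $d\in\mathbb F^n\setminus\{0\}$. This excludes countably many hyperplanes. For any other $\alpha$, the optimal vertex $x^\star$ is unique, and by concavity it is the only global minimizer.

On an infinite path, Lemma 1 gives $\omega^q\to x^\star$. Each interval endpoint is therefore eventually constant or tends to $x^\star_j$. An interval that shrinks to a point shrinks to $x_j^\star$, where $f_j$ is differentiable. Thus $\sigma^q$ converges to some $\sigma^\infty\in\Sigma+\alpha$.

The polytopes $D\cap B^q$ have a common constraint matrix. Their edges are therefore parallel to vectors from one finite subset of $\mathbb F^n\setminus\{0\}$. For large $q$, the products $\sigma^q\cdot d$ and $\sigma^\infty\cdot d$ have the same nonzero sign for every $d$ in that subset. So $\omega^q$ is the unique minimizer of $\sigma^\infty\cdot x$ on $D\cap B^q$.

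Since $\omega^q\in B^{q+1}\subset B^q$, it follows that $\omega^{q+1}=\omega^q$ for all large $q$. But one point serves for at most $n$ splits. □

### 3.2. An Infinite Run in Three Variables

THEOREM 3. *No run of FSR terminates on the program*

$$\begin{aligned}\min\quad&-|x_1|-|x_2|+\min\{10x_3,\,25\}\\ \text{subject to}\quad&|7x_1+9x_2|\le65x_3,\qquad |9x_1-7x_2|\le65x_3,\\&x\in[-2,8]\times[-4,16]\times[0,5].\end{aligned}$$

*The same holds if $\alpha\cdot x$ is added to the objective, for every $\alpha$ in a neighborhood of $0$.*

*Proof.* The cone $D$ is generated by $(8,1,1)$, $(1,-8,1)$, $(-8,-1,1)$ and $(-1,8,1)$. Feasible points therefore satisfy $|x_1|+|x_2|\le\min\{9x_3,24\}$, and so $f(x)\ge x_3/5\ge\|x\|_1/50$. For small $\alpha$, the origin is the unique minimizer and $f^\star=0$.

First let $\alpha=0$. The underestimator at the root is

$$g^0(x)=-\tfrac{48}{5}-\tfrac35(x_1+x_2)+5x_3 .$$

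It satisfies the identity

$$520\,\big(g^0(x)+10\big)=26\,(8-x_1)+37\,(65x_3-7x_1-9x_2)+3\,(65x_3-9x_1+7x_2).\tag{1}$$

The three slacks on the right are nonnegative on the feasible set and vanish together only at $(8,1,1)$. This point is thus the unique LP solution. Its gaps are $(0,6,5)$, so FSR splits $x_2$ at $1$. The child containing the origin is $[-2,8]\times[-4,1]\times[0,5]$.

Let $Q(x)=\frac12(x_2,-x_1,x_3)$. This map preserves $D$. In the first two coordinates it carries the root rectangle onto the rectangle of that child. Let $B^q$ be the $q$th image of the root rectangle, times $[0,5]$. Its underestimator $g^q$ satisfies $g^q(Q^qx)=2^{-q}g^0(x)$.

Identity (1) does not use the bounds on $x_3$. Hence the unique LP solution on $B^q$ is $Q^q(8,1,1)$. The first two variables have gaps $0$ and $6\cdot2^{-q}$ in some order, and $x_3$ has gap $5\cdot2^{-q}$. Branching on $B^q$ therefore creates $B^{q+1}$. Since $\beta(B^q)\le g^q(0)<0\le U$, none of these boxes is deleted in Step 2, and the run cannot stop.

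Now add $\alpha\cdot x$. The gaps at a given point do not change. Because $2Q$ is orthogonal, pulling the $q$th LP back by $Q^q$ and rescaling gives the objective $g^0(x)+\alpha'\cdot x$ with $\|\alpha'\|_2=\|\alpha\|_2$. The three slacks in (1) have independent gradients and positive multipliers, so the multipliers stay positive for all small $\alpha'$. Every LP solution on the path is therefore unchanged, and the same argument applies. □

The variable $x_3$ always has a positive gap but is never split, because the LP solution moves before its turn comes. The next section uses this effect to carry out a computation.

## 4. Undecidability of Termination

### 4.1. Counter Machines

A *two-counter machine* has instructions $1,\dots,M$ and two nonnegative integer counters. Each instruction is of one of three kinds:

- increment a counter and jump;
- jump to one instruction if a counter is zero, and otherwise decrement it and jump to another;
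- halt.

We use Minsky's theorem [13]: *there is a two-counter machine for which it is undecidable whether it halts from a given initial configuration.*

Put $L=6M+4$. Encode instruction $I$ with counters $n_1,n_2$ as the point

$$v=\big(6I+4^{1-n_1},\ 4^{1-n_2}\big).$$

This point lies in one of the pairwise disjoint unit squares

$$[6I+e_1,\,6I+e_1+1]\times[e_2,\,e_2+1]\subset[0,L]^2,\qquad 1\le I\le M,\quad e_1,e_2\in\{0,3\},$$

where $e_h=3$ exactly when $n_h=0$. Call a square *halting* if $I$ is a halt instruction.

An increment divides $4^{1-n_h}$ by $4$. A decrement multiplies it by $4$, and occurs only when $e_h=0$. So on each nonhalting square, one machine step is given by a rational affine map $F$ that sends the whole square into $[0,L]^2$. On halting squares, let $F$ be the identity.

A computation is a sequence $v^0,\ v^1=F(v^0),\dots$. Let $T\le\infty$ be the first index for which $v^T$ lies in a halting square.

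Let $A\subset\mathbb Z^2$ be the set of corners of the squares. With $\delta=1/(100L^2)$, define

$$r(v)=\Big(1+\frac{v_1}{4L},\ 1+\frac{v_2}{4L},\ 1-\frac{v_1+v_2}{4L}\Big),\qquad \pi(a)=1-\delta\|a\|^2 .$$

The entries of $r(v)$ sum to $3$, and they lie in $[\frac12,\frac54]$ for $v\in[0,L]^2$. The map $r$ is injective, and every affine function on $\mathbb R^2$ has the form $\nu\cdot r(v)$ with $\nu\in\mathbb R^3$. Also $0.98\le\pi\le1$ on $A$.

LEMMA 2. *For each square $S$ there is $\nu\in\mathbb R^3$, with $\nu_h\ge\frac14$ and $\sum_h\nu_h\le1.02$, such that $\nu\cdot r(a)=\pi(a)$ at the corners of $S$ and $\nu\cdot r(a)\ge\pi(a)+2\delta$ at all other $a\in A$.*

*Proof.* Let $o$ be the center of $S$. The function $\pi(a)+\delta(\|a-o\|^2-\frac12)$ is affine, so we may write it as $\nu\cdot r(a)$. We have $\|a-o\|^2=\frac12$ at the corners of $S$, and $\|a-o\|^2\ge\frac52$ at all other lattice points.

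Evaluation at $0$ gives $\sum_h\nu_h\in[1,1.02]$. Differentiation gives $\nu_3-\nu_h=8L\delta o_h\in[0,0.08]$ for $h=1,2$. Hence $\nu_3\ge\frac13$ and $\nu_1,\nu_2\ge\frac14$. □

### 4.2. The Concave Program

**Constants.** Put

$$R=\lceil 11/\theta\rceil,\quad b=(300LR)^2,\quad K=(40Lb)^2,\quad Z=110KR,\quad H=b^4,\quad W=b^8 .$$

Since $Z=176000L^2Rb^2$ and $\theta R\ge11$, we have

$$3Rb^2\le Z<\theta b^3/4,\qquad 3Rb^3<\theta H/2,\qquad 2\delta\ge1/(2b).\tag{2}$$

**Variables.** Let $N$ be $0$ or $25K$. Theorem 4 uses $N=0$, and the other value is needed in Section 5. There are three groups of variables, indexed by $i$ modulo $3$. Group $i$ has a *clock* $s_i\in\mathbb R$, *registers* $y_i\in\mathbb R^3$ and *ballast* $w_i\in\mathbb R^N$. There is one further variable $z$, so $n=13+3N$.

**Objective.** Each variable $j$ has a width $W_j$. It equals $W$ for the clocks and $z$, $KR^2W$ for the registers, and $25K^2R^2W$ for the ballast. Let

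$$f_j(x)=W_j\,\varphi(x/W_j),\qquad\text{where}\quad\varphi(t)=-t(1+t)\quad\text{or}\quad\varphi(t)=\min\{-t,\,1+t\}.$$

For either choice of $\varphi$,

$$0\le f_j(x)\le|x|\ \text{ on }[-W_j,0],\qquad f_j(x)\ge\tfrac12|x|\ \text{ on }[-\tfrac12W_j,0],\qquad -2x\le f_j(x)\le0\ \text{ on }[0,W_j].\tag{3}$$

For $0\le u\le W_j$, the secant over $[-W_j,u]$ is $-c_j(x+W_j)$, where $c_j=u/W_j$ or $c_j=u/(W_j+u)$, respectively. The gap at $x\in[0,u]$ is $(u-x)(1+x/W_j)$ or $(u-x)W_j/(W_j+u)$. In both cases,

$$\frac{u}{2W_j}\le c_j\le\frac{u}{W_j},\qquad \frac{u-x}{2}\le\text{gap at }x\le2(u-x)\quad(0\le x\le u).\tag{4}$$

**Polytope.** For each group $i$ and each $a\in A$, define a *generator* $d^{i,a}$ by

$$\begin{aligned}s_i&=\pi(a),& y_i&=R\,r(F(a)),& w_i&=(R,\dots,R),\\ s_{i'}&=0,& y_{i'}&=bR\,r(a),& w_{i'}&=0\qquad(i'\ne i).\end{aligned}$$

Its $z$-coordinate is $-H$ if $a$ is a corner of a halting square, and $-Z$ otherwise. Let $D$ be the convex hull of the origin and the generators.

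The coordinates of a generator other than $z$ are nonnegative, and their sum is at most $1+3R+6bR+NR\le26KR$. So every generator $d$ satisfies

$$\tfrac12|d_z|-2\sum_{j\ne z}d_j\ \ge\ 55KR-52KR>0.\tag{5}$$

**Initial box.** The lower bounds of $C$ are $-W_j$, and $z$ has upper bound $0$. For $e=1,2,3$, the clock of group $-e$ has upper bound $b^e$. The registers $y_{-1}$ have upper bounds $bR\,r(v^0)$. Every other variable of group $-e$ has upper bound $Rb^e$. Only the upper bounds of $y_{-1}$ depend on the initial configuration.

The design rests on (4). An upper bound $u_j$ controls both the gap of variable $j$ and its weight in the LP, and the width $W_j$ separates these two effects. The oldest clock will dominate the LP objective and select a group of generators. The newest register bounds will force the LP solution to encode the next configuration. The oldest registers will have the largest gaps, so that branching stores this configuration in their bounds.

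LEMMA 3. *The origin is the unique global minimizer, and $f^\star=0$.*

*Proof.* We have $0\in D\cap C$ and $f(0)=0$. By (3) and (5), $f$ is positive at every generator. By concavity, it is positive on $D\setminus\{0\}$. □

### 4.3. The Path Containing the Optimum

Fix an integer $k$ with $0\le k\le T$. Put $\tau=b^{-k}$, and let $S$ be the square containing $v^k$. On the corners of $S$, the map $a\mapsto d^{k,a}$ is the restriction of an affine map, by Lemma 2 and the definition of $F$.

Write $v^k=\sum_a t_a a$ as a convex combination of the corners of $S$, and set

$$\xi^k=\tau\sum_a t_a\,d^{k,a}\in D .$$

This point does not depend on the combination chosen. Its nonzero coordinates are

$$s_k\in[0.98\tau,\tau],\qquad y_k=R\tau\,r(F(v^k)),\qquad w_k=(R\tau,\dots,R\tau),\qquad y_{k-1}=y_{k-2}=bR\tau\,r(v^k),\tag{6}$$

together with $z=-Z\tau$ if $k<T$, and $z=-H\tau$ if $k=T$.

A box $\prod_j[-W_j,u_j]$ with $u_z=0$ is a *stage-$k$ box* if the following hold.

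- **(a)** For $e=1,2,3$, the upper bound of $s_{k-e}$ lies in $[0.9\,b^e\tau,\ b^e\tau]$. (Note that $s_{k-3}=s_k$.)
- **(b)** The upper bounds of $y_{k-1}$ equal $bR\tau\,r(v^k)$.
- **(c)** For $e=1,2$, each register or ballast variable of group $k-e$ has $u_j\in[\frac12Rb^e\tau,\ \frac54Rb^e\tau]$.
- **(d)** Each register or ballast variable of group $k$ is either *unwritten*, meaning $u_j\in[\frac12Rb^3\tau,\ \frac54Rb^3\tau]$, or *written*, meaning $u_j=\xi^k_j$.

The box $C$ is a stage-$0$ box with nothing written. Every stage-$k$ box $B$ contains $0$ and $\xi^k$. It has $u_j\le H\tau\le W$ for all $j$, so (4) applies. In particular,

$$g^B(x)=-\sum_jc_j(x_j+W_j)\le0\ \text{ on }B,\qquad \beta(B)\le g^B(0)<0.\tag{7}$$

Thus Step 2 never deletes a stage box.

LEMMA 4. *The point $\xi^k$ is the unique LP solution on every stage-$k$ box.*

*Proof.* The LP maximizes $c\cdot x$, where $c\ge0$ and $c_z=0$. Let $\lambda$ be the coefficient of $s_k$. By (4) and (a),

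$$0.45\,b^3\tau/W\le\lambda\le b^3\tau/W.\tag{8}$$

Consequently,

$$c\cdot x/\lambda=s_k+\varepsilon_1s_{k-1}+\varepsilon_2s_{k-2}+E(x),\qquad0\le\varepsilon_1\le3/b^2,\quad0\le\varepsilon_2\le3/b .$$

Here $E$ is a linear form in the registers and ballast, with coefficients in $[0,\,3RW/W_j]$. At every generator $d$,

$$0\le E(d)\le\frac{3}{KR}(3R+6bR)+\frac3K\le\frac{20b}{K}=:\eta .$$

Since $\eta=1/(80L^2b)$, we have $28L\eta<1/(2b)$.

We construct dual multipliers for the upper bounds of $y_{k-1}$. Take $\nu$ from Lemma 2 for the square $S$. On the corners of $S$, the function $a\mapsto E(d^{k,a})$ is affine, so it equals $\nu'\cdot r(a)$ for some $\nu'\in\mathbb R^3$.

This function takes values in $[0,\eta]$ at the corners, so its two partial derivatives are at most $\eta$ in absolute value. Hence $|\nu'_h-\nu'_3|\le4L\eta$ for $h=1,2$. Moreover, the weighted mean $\nu'\cdot r(a)/3$ lies in $[0,\eta/3]$ at a corner. It follows that $|\nu'_h|\le9L\eta$ for all $h$. Thus $\nu+\nu'$ has positive entries, with sum at most $2$. Define the linear forms

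$$\Lambda(x)=\frac{(\nu+\nu')\cdot y_{k-1}}{bR},\qquad\rho(x)=\Lambda(x)-\frac{c\cdot x}{\lambda}.\tag{9}$$

By construction, $\rho(d^{k,a})=0$ when $a$ is a corner of $S$. We claim that $\rho>0$ at every other generator. Deleting $\nu'$ and $E$ changes the value of $\rho$ at a generator by at most $27L\eta+\eta<1/(2b)$. After this deletion, the values are

$$\begin{aligned}\nu\cdot r(a)-\pi(a)&\ \ge\ 2\delta&&\text{at }d^{k,a},\ a\notin S,\\ \nu\cdot r(F(a))/b-\varepsilon_1\pi(a)&\ \ge\ 3/(4b)-3/b^2&&\text{at }d^{k-1,a},\\ \nu\cdot r(a)-\varepsilon_2\pi(a)&\ \ge\ 3/4-3/b&&\text{at }d^{k-2,a}.\end{aligned}$$

Each is at least $1/(2b)$, which proves the claim.

Now let $x$ be feasible for the LP, and write $x=\sum_d\mu_d\,d$ as a nonnegative combination of generators. By (b) and (6),

$$c\cdot x/\lambda=\Lambda(x)-\sum_d\mu_d\,\rho(d)\ \le\ \Lambda(\xi^k)=c\cdot\xi^k/\lambda .$$

Equality requires that $y_{k-1}=bR\tau\,r(v^k)$, and that only generators $d^{k,a}$ with $a\in S$ occur. Their weights then satisfy $\sum_a\mu_a r(a)=\tau r(v^k)$. Summing entries gives $\sum_a\mu_a=\tau$, and injectivity of $r$ gives $\sum_a\mu_aa=\tau v^k$. Therefore $x=\xi^k$. □

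LEMMA 5. *Branching on a stage box leaves the origin in exactly one child. Start from a stage-$k$ box with nothing written, and always follow that child.*

1. *If $k<T$, then $N+4$ branchings lead, through stage-$k$ boxes, to a stage-$(k+1)$ box with nothing written.*
2. *If $k=T$, the first branching replaces the interval of $z$ by $[-H\tau,0]$.*

*Proof.* By Lemma 4, the gaps are evaluated at $\xi^k$. From (2), (3), (4) and (6), they obey the following bounds.

| Variable | Gap divided by $\tau$ |
|---|---|
| unwritten, group $k$ | between $Rb^3/5$ and $3Rb^3$ |
| written, group $k$ | $0$ |
| $s_k$ | between $b^3/4$ and $2b^3$ |
| in group $k-1$ or $k-2$ | at most $3Rb^2\le Z$ |
| $z$, if $k<T$ | at most $Z$ |
| $z$, if $k=T$ | at least $H/2$ |

Let $k<T$. We have $\theta Rb^3/5>2b^3>Z$. So while an unwritten variable exists, Operation 2 must select one. It is split at $\xi_j^k>0$. Only the lower child contains the origin, and that child is a stage-$k$ box with one more variable written.

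After $N+3$ such steps, the inequality $\theta b^3/4>Z$ forces the choice of $s_k$. It too is split at a positive value. In the lower child, all upper bounds of group $k$ are given by (6). Since $\tau=b\cdot b^{-(k+1)}$ and $F(v^k)=v^{k+1}$, conditions (a)–(d) hold for $k+1$. Nothing is written in group $k+1$, which is group $k-2$.

If $k=T$, the inequality $\theta H/2>3Rb^3$ forces the choice of $z$. It is split at $-H\tau<0$, and only the upper child contains the origin. □

LEMMA 6. *Let $B\subset C$ be a box that contains the origin and whose $z$-interval lies in $[-H,0]$. Then the origin is the unique LP solution on $B$.*

*Proof.* If the $z$-interval is $\{0\}$, then $D\cap B=\{0\}$. Otherwise, (3) shows that the secant slope of $z$ is at most $-\frac12$, and that every other secant slope lies in $[-2,0]$. By (5), the linear part of $g^B$ is positive at every generator, hence on $D\setminus\{0\}$. □

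THEOREM 4. *Fix $\theta\in(0,1]$. From a two-counter machine and an initial configuration, one can compute a rational instance of SCP with 13 variables and a unique global minimizer, on which Algorithm 1 without reduction behaves as follows.*

1. *If the machine does not halt, no run terminates.*
2. *If the machine halts after $T$ steps, every run terminates, after more than $4T$ branchings.*

*The objective can be taken to be $-\|x\|^2$, or a sum of concave functions with two linear pieces each. In either case, there are a fixed rational polytope $D\subset\mathbb R^{13}$ and a fixed objective for which it is undecidable, given a rational box $C$, whether FSR terminates.*

*Proof.* Use the program of Section 4.2 with $N=0$. By (7), a run cannot stop before it has branched on every stage box that it creates. Lemma 5 then gives part 1 and the count in part 2.

Suppose that $T<\infty$ and some run is infinite. By Lemmas 1 and 3, it has an infinite path all of whose boxes contain the origin. By Lemma 5, all but finitely many of these boxes satisfy the hypothesis of Lemma 6. Each such box is split at the value $0$. This can happen only once per variable, a contradiction.

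For the quadratic $\varphi$, put $x_j'=x_j/\sqrt{W_j}+\sqrt{W_j}/2$. Then $f_j=W_j/4-(x_j')^2$. The substitution is rational because every $W_j$ is a perfect square. Coordinatewise affine substitutions and additive constants do not affect Algorithm 1, so the objective may be taken to be $-\|x'\|^2$.

Finally, $D$ and $f$ do not depend on the initial configuration. The last assertion follows by applying the construction to Minsky's machine. □

COROLLARY 1. *On either family in Theorem 4, no computable function of the input bounds the number of iterations of FSR on all instances where it terminates.*

*Proof.* Running FSR for that many iterations in rational arithmetic would decide termination. □

## 5. Acceleration Devices

The simulation stores its data in variable bounds, so domain reduction could destroy it. We now enlarge $D$ until no stage box can be reduced. The ballast keeps the new points out of the LP solutions.

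Take $N=25K$ in Section 4.2. Let $m$ be the point with coordinates $-W_j/2$. An *outer point* is obtained from $m$ by changing one coordinate $j$, either to $-W_j$ or, if $j\ne z$, to $H$. Let $\widehat D$ be the convex hull of $D$ and all outer points. Keep $f$ and $C$ as they are.

LEMMA 7. *Lemmas 3–6 hold with $\widehat D$ in place of $D$.*

*Proof.* It suffices to verify, at each outer point $p$, the three positivity properties that those proofs use at generators. Every coordinate of $p$ lies in $[-W_j,-W_j/2]$, except at most one, which equals $H$. Also $p_z\le-W/2$.

For Lemma 3, some coordinate of $p$ equals $-W_j/2$. So (3) gives $f(p)\ge W/4-2H>0$.

For Lemma 6, we have $p_z<0$. When the $z$-interval is not $\{0\}$, the slope bounds in that proof show that the linear part of $g^B$ at $p$ is at least $W/4-2H>0$.

For Lemma 4, we need $\rho(p)>0$. The registers of $p$ are at least $-KR^2W$. By (8) and (9),

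$$\lambda\Lambda(p)\ \ge\ -\frac{b^3\tau}{W}\cdot\frac{2KR^2W}{bR}=-2KRb^2\tau .$$

Next consider $-c\cdot p$. At least $25K-1$ ballast variables of group $k-2$ have $p_j\le-W_j/2$. By (4) and (c), each contributes at least $u_j/4\ge Rb^2\tau/8$. A coordinate equal to $H$ contributes at least $-(H\tau/W)H=-\tau$. All other contributions are nonnegative. Hence

$$\lambda\rho(p)\ \ge\ \Big(\frac{25K-1}{8}-2K\Big)Rb^2\tau-\tau>0 .$$

Lemma 5 depends on the polytope only through Lemma 4. □

LEMMA 8. *For the polytope $\widehat D$, Operation 3 leaves every stage box $B$ unchanged, whatever the value $U\ge0$.*

*Proof.* We show that $X_1(B)$ and $X_2(B)$ each meet every facet of $B$.

By (7), $X_1(B)=\widehat D\cap B$. For $j\ne z$, the segment joining the two outer points of variable $j$ meets both facets normal to that variable, because $0\le u_j\le H$. The facet $z=-W$ contains an outer point, and the facet $z=0$ contains the origin.

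On any facet, $f\le0$ at the corners. At the point of the facet whose other coordinates agree with $m$, we have $f\ge W/4-2H>0$. So $f$ vanishes somewhere on the facet, and such a point belongs to $X_2(B)$. □

THEOREM 5. *Fix $\theta\in(0,1]$ and either type of objective in Theorem 4. There are a dimension $n$, a rational polytope $\widehat D\subset\mathbb R^n$, an objective of that type, and a computable family of rational boxes $C$ with the following properties.*

1. *For each $C$, either all runs of Algorithm 1 terminate or none does. This includes runs with any use of Operation 3, and runs given $U=f^\star$ at the start.*
2. *It is undecidable which alternative holds for a given $C$.*

*Each instance has a unique global minimizer, and $C$ is the smallest box containing its feasible set.*

*Proof.* Apply the construction of this section to Minsky's machine. By Lemma 8, reductions do not alter stage boxes. The proof of that lemma also shows that $\widehat D\cap C$ meets every facet of $C$.

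If the machine does not halt, Lemma 7 and (7) show that $\mathcal S$ contains a stage box at every execution of Step 2. So no run terminates.

If the machine halts, the argument of Theorem 4 applies. Indeed, Lemma 1 allows reductions, and Lemma 6 covers every box on the path after the last stage box, however it has been reduced. □

## 6. Discussion of Related Algorithms

Shectman and Sahinidis [17] base finiteness on two conditions: exhaustive partitioning, and branching through a global solution. The infinite paths of Theorems 3–5 meet neither. Some intervals never shrink, and the optimum never solves a relaxation on the path. Our results show that some change to FSR is necessary for finiteness. Theorem 5 shows that bound tightening of the kinds in Operation 3 (see [15] for a survey) is not a sufficient change. Neither is strong branching restricted to variables whose gap is within a fixed factor of the largest. We make no claim about methods that add other cuts or branch at other points.

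Soland's algorithm [18] minimizes each underestimator over the original polytope, so it branches only at original vertices. The simulation in Section 4 depends on the feature that this removes: bounds created by branching determine later LP solutions. Further finite methods are given by Al-Khayyal and Sherali [1] and by Locatelli and Thoai [12]. Hübner, Gupte and Rebennack [8] study spatial branch-and-bound for separable piecewise linear objectives that need not be concave.

For nonrectangular partitions, Zwart [19] gave a cycling example for Tuy's original conical method. Convergence under ω-subdivision was proved for conical algorithms by Locatelli [10], among others, and for simplicial algorithms by Locatelli and Raber [11]. Those results do not decide the finiteness of FSR.

Several ingredients of Section 4 are known. Simulation of machines by planar piecewise affine maps goes back to Moore [14] and to Koiran, Cosnard and Garzon [9]. Lemma 2 uses the paraboloid lifting of computational geometry [3]. Representing a piecewise affine map by the solutions of a parametric program is the subject of inverse parametric optimization [6]. Disser and Skutella [2] and Fearnley and Savani [5] showed that the trajectory of the simplex method can encode hard computations. The new element here is the mechanism of clocks and registers, by which secant bounds and largest-gap branching iterate such a map without end on one bounded instance.

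## 7. Conclusions

The relaxed Falk–Soland algorithm is not finite for separable concave programs. For Lipschitz costs, three nonlinear variables are necessary and sufficient for failure. For differentiable costs, failure is confined to a null set of linear perturbations, yet it cannot be recognized algorithmically, even for Euclidean norm maximization in 13 variables. In a larger fixed dimension, bound tightening does not change this.

We have not tried to minimize the dimension or the size of the coefficients in Theorem 4. The least dimension in which FSR fails on a concave quadratic objective lies between 3 and 13, and its exact value remains open.
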